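\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pf}{P_{\mathrm{fail}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prob}{Prob}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Reconstruction of Uniformly Random Binary Images from a Convex Frequency Band: Threshold and Sharp Failure Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The recovery of a uniformly random binary function on $\Z_N^h$ from part of its Fourier transform, by linear programming with a box constraint, is studied for fixed $h\geq2$. The classical guarantee, failure probability $e^{-cN^h}$ from any fraction of the measurements above one half, requires general position, which low-pass measurements violate in these dimensions. We determine what replaces it. Let the known frequencies be the lattice points of $N\Omega$, where $\Omega$ is a fixed symmetric convex body inside the open unit cube. The threshold is still volume $1/2$. Above it, the failure probability has exact order $N^{h-3/2}e^{-I(w)N}$, where $w$ is the lattice width of $\Omega$ and $I$ is the rate function of a fair coin. All but an exponentially small fraction of the failures are witnessed by one straight line. For a square or disc band, this is a row or column with too many jumps. For arbitrary symmetric frequency sets the threshold $1/2$ is false: any $n/\log_2n$ of the $n=N^h$ frequencies can be omitted with vanishing failure probability, and the constant is optimal.
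\end{abstract}

\section{Introduction}

This paper concerns the reconstruction of a binary function $u_0$ from its Fourier coefficients on a set $S$, by the convex problem
\[
P_1:\quad\text{find } u\quad\text{s.t.}\quad \hat u|_S=\hat u_0|_S,\quad 0\leq u\leq1 .
\]
Mao \cite{Mao} proved that a 1D signal is recovered from the frequencies $|k|\leq d$ exactly when it has at most $2d$ jumps. In 2D, counting jumps along lines gave only a necessary condition. The same paper shows that a random signal of size $n$ is recovered with probability $1-e^{-cn}$ from $\rho n$ measurements, $\rho>1/2$, if the measurement matrix is in general position.

The last result does not apply to low-pass images. General position means that every nonzero kernel vector has more than $|S|$ nonzero entries. A rapid oscillation along one row of an $N\times N$ image is invisible to a low-pass filter, and it has at most $N$ nonzero entries. We find how much of the result remains true in this situation.

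\subsection{Main results}

Throughout, the data are exact, $u_0$ is uniformly distributed on the binary functions on $\Z_N^h$, the dimension $h$ is fixed, and $n=N^h$.

\begin{itemize}
\item Let $S=\Z^h\cap N\Omega$ for a fixed symmetric Jordan measurable set $\Omega\subset[-\frac12,\frac12]^h$. Recovery succeeds with probability tending to $1$ if $|\Omega|>1/2$, and to $0$ if $|\Omega|<1/2$. See corollary \ref{threshold}.

\item Our main result is theorem \ref{main}. Suppose in addition that $h\geq2$, that $\Omega$ is a convex body inside the open cube, and that $|\Omega|>1/2$. Then the failure probability lies between two constant multiples of
\[
N^{h-3/2}e^{-I(w)N},
\]
where $w$ is the lattice width of $\Omega$. In particular the rate $e^{-cn}$ is unattainable. Moreover, all but an exponentially small fraction of the unrecoverable images already fail a 1D test on a single line.

\item For every symmetric $S$ that omits at most $n/\log_2n$ frequencies, recovery succeeds with probability tending to $1$. Along a sequence of even $N$, there are sets omitting $(1+o(1))n/\log_2n$ frequencies for which this probability tends to $0$. See theorem \ref{arbitrary}.
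\end{itemize}

\subsection{Related works}

Under general position, the recovery probability is the binomial sum of Schl\"afli, Wendel and Cover \cite{Cover}. It was applied to box constraints by Donoho and Tanner \cite{DT}, by Mangasarian and Recht \cite{MR}, and in \cite{Mao}. General position can fail for partial Fourier matrices even in 1D \cite{ACM}. The universality theorem of \cite{DSL} allows nearly deterministic matrices $A$, but it needs the off-diagonal entries of $A^\top A$ to be $O(n^{-1/2+\epsilon})$. For a low-pass projection some of them are of order one. Uniqueness among binary images, without convex relaxation, can need far fewer coefficients for special $N$ \cite{LMT}.

The closest works in method come from coding theory. Anthony \cite{Anthony} linked sign representation to erasure decoding in order to find the threshold degree of almost every Boolean function. This is the opposite regime $N=2$, $h\to\infty$. Locating an erasure threshold by an area identity is the method of \cite{KKM}, and comparisons of nested codes are developed in \cite{PR}. Pfister, Sprumont and Z\'emor \cite{PSZ} showed that, under mild conditions, tensor products of capacity-achieving codes over finite fields achieve capacity on erasure channels. A square band is a complex tensor product of Reed--Solomon codes, so for squares the location of our threshold is a counterpart of their theorem. We know of no earlier determination of the failure probability, even for squares.

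Three further ideas are borrowed. Lemma \ref{distance} is proved by Talagrand's induction \cite{Tal} and is related to an inequality of Grimmett and Piza \cite{GP}. Our trace estimates are of the kind used by Donoho and Stark \cite{DS}. Galois conjugation is a classical tool for studying roots of unity on curves, see \cite{BS}.

\subsection{Notations and conventions}

We write $G=\Z_N^h$, $\chi(t)=e^{2\pi it/N}$ and
\[
\hat f(k)=\sum_{x\in G}f(x)\chi(-\ip kx).
\]
Frequency sets in $\Z^h$ are read modulo $N$. The norm $\|\cdot\|$ is the maximum norm, taken on the shortest representative for elements of $G$. A \emph{polynomial of degree at most $t$} is a linear combination of the functions $\chi(\ip mx)$ with $\|m\|\leq t$.

Let $K_S$ be the space of complex functions with $\hat f|_S=0$. For $X\subset G$, let $K_S(X)$ be the subspace supported in $X$, and put $\nu_S(X)=\dim K_S(X)$. The random set $X_q$ contains each point independently with probability $q$.

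For nonempty $S=-S$, we denote by $\Pf(S)$ the probability that $u_0$ is not the unique solution of $(P_1)$. The symbol $|\Omega|$ denotes volume, and $\asymp$ denotes equality up to constant factors. Unless stated otherwise, the positive constants $c,C$ depend only on $h$ and $\Omega$, and may change between occurrences.

\subsection{Contents}

Section \ref{theory} develops the results, and section \ref{conclusion} lists what remains open. Short deductions are given in place. The other proofs are in the Appendix.

\section{Theory}\label{theory}

\subsection{General reconstruction theory}

Call a set $L\subset G$ \emph{bad} for $u_0$ if no real function $\psi$ with spectrum in $S$ satisfies
\[
(1-2u_0(x))\,\psi(x)>0\quad\text{for all }x\in L.
\]
By \cite[Theorem II.3]{Mao}, recovery fails if and only if $G$ is bad. Any bad subset therefore witnesses a failure.

We use the formula of Winder and Zaslavsky \cite{Winder,Zas}. If $(a_x)_{x\in L}$ are nonzero linear functionals on a real vector space, the number of strict sign patterns that they take is
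\[
\sum_{X\subset L}(-1)^{|X|-\rank(a_x:\,x\in X)}.
\]
Apply this to point evaluations on the real functions with spectrum in $S=-S$. The linear relations among the evaluations on $X$ are the real elements of $K_S(X)$. This space is closed under conjugation, so the exponent is $\nu_S(X)$. Dividing by $2^{|L|}$ gives the following.

\begin{lemma}\label{parity}
For nonempty $S=-S$ and any $L\subset G$,
\[
\prob(L\text{ is bad})=2\prob\big(\nu_S(X_{1/2}\cap L)\text{ is odd}\big).
\]
In particular, $\Pf(S)\leq2\prob(\nu_S(X_{1/2})>0)$.
\end{lemma}

We record three facts about $\nu_S$. First, define the erosion
\[
S_t=\{k\in G:\ k+m\in S\text{ whenever }\|m\|\leq t\}.
\]
Multiplication by a character shifts the spectrum, so
\begin{equation}\label{mult}
f\in K_S,\ \deg g\leq t\quad\Longrightarrow\quad fg\in K_{S_t}.
\end{equation}

Second, for any function $f$ and any $B\subset G$,
\begin{equation}\label{span}
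\dim\operatorname{span}\{f\chi(\ip m\cdot):m\in B\}\geq\frac{|B|}{n}|\supp f|.
\end{equation}
Indeed, the left side is the rank of a $|B|\times|\supp f|$ submatrix of the Fourier matrix. Its squared Frobenius norm is $|B||\supp f|$, and its squared operator norm is at most $n$.

Third, let $\A_S$ be the family of sets $X\subset G\setminus\{0\}$ for which some $f\in K_S(X\cup\{0\})$ has $f(0)\neq0$. This family is increasing, so
\[
\alpha_S(q)=\prob(X_q\setminus\{0\}\in\A_S)
\]
is nondecreasing. Adding $0$ to $X$ raises $\nu_S$ by one if $X\in\A_S$, and leaves it unchanged otherwise. Differentiating in the probability of each point and using translation invariance, we get the area identity
\begin{equation}\label{area}
\frac{d}{dq}\E\nu_S(X_q)=n\alpha_S(q),\qquad\int_0^1\alpha_S=1-\frac{|S|}{n}.
\end{equation}
If $U_S(X)$ is the union of the supports of all $f\in K_S(X)$, the same invariance gives
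\begin{equation}\label{support}
\E|U_S(X_q)|=nq\,\alpha_S(q).
\end{equation}

\subsection{Reconstruction from a band with small boundary}

The following inequality converts a Hamming distance into a probability estimate.

\begin{lemma}\label{distance}
Let $\A$ be a nonempty increasing family of subsets of a finite set, and let $D(X)=\min\{|Y|:X\cup Y\in\A\}$. For $0<p<q<1$ and $\lambda=\frac{q(1-p)}{p(1-q)}$,
\[
\prob(X_p\in\A)\cdot\E\lambda^{D(X_q)}\leq1 .
\]
\end{lemma}

By \eqref{mult}, any $t$ points can be removed from the support of a kernel function at the cost of $t$ layers of frequencies. Together with lemma \ref{distance}, this replaces general position.

\begin{theorem}\label{boundary}
Let $0<p<1$, $\epsilon>0$, and let $t\geq0$ be an integer. If $|S_t|\geq(p+\epsilon)n$, then
\[
\prob(\nu_S(X_p)>0)\leq\frac{n}{2\epsilon}e^{-2\epsilon t}.
\]
If moreover $p=1/2$ and $S=-S$, then $\Pf(S)\leq\frac n\epsilon e^{-2\epsilon t}$.
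\end{theorem}

Let $\Omega\subset[-\frac12,\frac12]^h$ be Jordan measurable, and let $S=\Z^h\cap N\Omega$. If $0<p<|\Omega|$, the interior of $\Omega$ contains a finite union of closed cubes of total volume greater than $p$. Hence the theorem applies with a fixed $\epsilon$ and with $t$ proportional to $N$. For large $N$ it gives
\begin{equation}\label{independent}
\prob(\nu_S(X_p)>0)\leq e^{-c_pN}.
\end{equation}
Conversely, $n$ functionals on a space of dimension $|S|$ take at most $2\sum_{i<|S|}\binom{n-1}{i}$ strict sign patterns, which is the count in general position \cite{Cover}. Since $|S|/n\to|\Omega|$, Hoeffding's inequality completes the proof of the next statement.

\begin{corollary}\label{threshold}
Fix a symmetric Jordan measurable set $\Omega\subset[-\frac12,\frac12]^h$, and let $S=\Z^h\cap N\Omega$ with $N$ large. If $|\Omega|>1/2$, recovery fails with probability at most $e^{-cN}$. If $|\Omega|<1/2$, it succeeds with probability at most $e^{-cn}$.
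\end{corollary}

\subsection{The failure probability for a convex band}\label{convex}

In this subsection $h\geq2$, and $\Omega=-\Omega$ is a fixed compact convex subset of $(-\frac12,\frac12)^h$ with $|\Omega|>1/2$. Write $S[T]=\Z^h\cap T\Omega$. The width in direction $v$ and the \emph{lattice width} are
\[
w(v)=2\max_{\xi\in\Omega}\ip\xi v,\qquad w=\min_{v\in\Z^h\setminus\{0\}}w(v).
\]
For integer $v\neq0$, the map $\xi\mapsto\ip\xi v$ carries uniform measure on $\R^h/\Z^h$ to uniform measure on $\R/\Z$. Therefore $w\geq|\Omega|>1/2$. A coordinate direction shows that $w<1$.

A \emph{line} is a set $\{y+tv:t\in\Z_N\}\subset G$ whose direction $v\in\Z^h$ has coprime entries. Its \emph{height} is $\|v\|$. It has $N$ points, and each direction has $N^{h-1}$ lines. A line is \emph{critical} if $w(v)=w$. Since $w(\cdot)$ is a norm, there are finitely many critical directions. Put
\[
I(x)=\log2+x\log x+(1-x)\log(1-x).
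\]

\begin{theorem}\label{main}
Let $h\geq2$, let $\Omega=-\Omega\subset(-\frac12,\frac12)^h$ be a fixed compact convex set with $|\Omega|>1/2$, and let $S=S[N]$. As $N\to\infty$:
\begin{enumerate}
\item $\Pf(S)\asymp N^{h-3/2}e^{-I(w)N}$.
\item $\Pf(S)=(1+O(e^{-cN}))\sum_L\prob(L\text{ is bad})$, where the sum is over the critical lines.
\item Conditioned on failure of recovery, some critical line is bad with probability $1-O(e^{-cN})$.
\end{enumerate}
A critical line is bad if $u_0$ has more than $wN$ jumps along it, and is not bad if $u_0$ has fewer than $wN-C$.
\end{theorem}

For a cube or a Euclidean ball of radius $a$, the critical lines are those parallel to the axes. The frequencies seen on each of them are exactly $|j|\leq\lfloor aN\rfloor$. The 1D criterion \cite[Theorem II.5]{Mao} then makes the theorem explicit.

\begin{corollary}\label{rows}
Let $h\geq2$, and let $\Omega$ be $[-a,a]^h$ or the centered ball of radius $a$, with $a<1/2$ fixed and $|\Omega|>1/2$. With $d=\lfloor aN\rfloor$,
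\[
\Pf(S[N])=(1+O(e^{-cN}))\frac{hN^{h-1}}{2^{N-1}}\sum_{j>2d}\binom{N-1}{j}.
\]
All but a fraction $O(e^{-cN})$ of the unrecoverable images have more than $2d$ jumps along some axis-parallel line.
\end{corollary}

The work in theorem \ref{main} lies in the upper bound, which must exclude every other cause of failure. Kernel functions with large support are ruled out by \eqref{span} and lemma \ref{distance}. Those with small support are handled by two deterministic lemmas. The first finds a line with a positive proportion of the support's possible points.

\begin{lemma}\label{rich}
For $0<\delta<1/2$ there are $R,\gamma>0$, depending only on $h$ and $\delta$, such that the following holds for large $N$. If $f\neq0$ and $\hat f(k)=0$ for $\|k\|\leq\delta N$, then some line of height at most $R$ contains at least $\gamma N$ points of $\supp f$.
\end{lemma}

The second raises this proportion almost to the width of the band.

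\begin{lemma}\label{local}
There is $R=R(\Omega)$ such that the following holds for each fixed $0<\eta<1/4$ and large $N$. If $0\neq f\in K_{S[(1-\eta)N]}$ and $|\supp f|\leq N^{3/2}$, then some line $L$, with direction $v$ of height at most $R$, satisfies
\[
|L\cap\supp f|\geq(1-3\eta)\,w(v)N .
\]
\end{lemma}

\subsection{Reconstruction from arbitrary frequency measurements}

Without a condition on $S$, no fixed fraction of the frequencies smaller than $1$ is enough. The worst case is as follows.

\begin{theorem}\label{arbitrary}
Let $h\geq1$. If $S=-S$ omits $M$ frequencies, $0<M<n$, then
\[
\Pf(S)\leq M\,2^{1-n/M}.
\]
If $n/M$ is an even divisor of $N$, there is such a set, containing the frequency $0$, with
\[
\Pf(S)=1-\big(1-2^{1-n/M}\big)^M .
\]
\end{theorem}

For $M\leq n/\log_2n$, the first bound is at most $2/\log_2n$. In the other direction, let $\ell\to\infty$ through even integers, and take $N=\ell^2\lceil2^{\ell/h}\rceil$ and $M=n/\ell$. Then $M=(1+o(1))n/\log_2n$ and $M2^{1-\ell}\geq2\ell$, so the example fails with probability tending to $1$.

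\subsection{Discussions}

The volume of a convex band determines the threshold, while its lattice width determines the reliability above the threshold. For example, suppose that $60\%$ of the frequencies of an $N\times N$ image are measured. A square band has $I(w)\approx0.16$, and a disc has $I(w)\approx0.31$. The disc nearly doubles the failure exponent with asymptotically the same number of measurements.

Under general position, the transition takes place within $O(n^{-1/2})$ of the ratio $1/2$. This also changes when $h\geq2$. Take the slab
\[
\Omega=[-a,a]\times[-\tfrac12,\tfrac12]^{h-1},\qquad 2a=\tfrac12+\tfrac12\sqrt{\tfrac{\log N}{N}}.
\]
Each of the $N^{h-1}$ lines parallel to the first axis has more than $2aN$ jumps with probability $N^{-1/2+o(1)}$. These events are independent, so $\Pf\to1$.

Up to a constant, no convex band needs a larger margin. Let $\Omega\subset[-\frac12,\frac12]^h$ be symmetric and convex, possibly depending on $N$, with $|\Omega|=\frac12+2\epsilon$ and $\epsilon\geq C\sqrt{\log N/N}$. Here all constants depend only on $h$. A slab of thickness $r$ meets the unit cube in volume $O(r)$, so $\Omega$ contains a cube $[-c_0,c_0]^h$. Thus $S_t$ contains the lattice points of $(N-t/c_0)\Omega$, and
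\[
|S_t|\geq(N-t/c_0)^h|\Omega|-O(N^{h-1}).
\]
For $t=\lfloor c\epsilon N\rfloor$ with $c$ small, this is at least $(\frac12+\epsilon)n$. Theorem \ref{boundary} then gives $\Pf\to0$, provided $C$ is large.

\section{Conclusion}\label{conclusion}

For uniformly random images and fixed symmetric convex bands inside the open cube, the threshold $1/2$ survives the loss of general position. The failure exponent drops from order $N^h$ to $I(w)N$, and almost every failure above the threshold can be seen on one line.

We have not determined the width of the transition for the disc or the square. The parity formula uses the uniform distribution, so biased or spatially correlated images need another argument. Our results also give no estimate of robustness to noise.

\appendix
\section{Proofs}

\begin{proof}[Proof of lemma \ref{distance}]
We use induction on the size of the ground set. The empty ground set is trivial. Fix an element $z$, and on the remaining elements define
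\[
\A_0=\{X:X\in\A\},\qquad\A_1=\{X:X\cup\{z\}\in\A\}.
\]
Let $a_0\leq a_1$ be their probabilities under $X_p$, and let $D_0,D_1$ be their distance functions. We have $a_1>0$. If $\A_0$ is empty, read $D_0$ and $1/a_0$ as $+\infty$.

For $z\notin X$, we have $D(X\cup\{z\})=D_1(X)$ and $D(X)=\min(D_0(X),D_1(X)+1)$. By induction,
\[
\E\lambda^{D(X_q)}\leq\frac q{a_1}+(1-q)\min\Big(\frac1{a_0},\frac\lambda{a_1}\Big).
\]
With $s=a_0/a_1\in[0,1]$, the product in the lemma is therefore at most
\[
\big(p+(1-p)s\big)\big(q+(1-q)\min(1/s,\lambda)\big).
\]
This function is increasing on $[0,1/\lambda]$ and convex on $[1/\lambda,1]$. Its value at $s=1/\lambda$ is $(p/q)(q/p)=1$, and its value at $s=1$ is $1$. Hence it never exceeds $1$.
\end{proof}

\begin{proof}[Proof of theorem \ref{boundary}]
If $\A_S$ is empty, then $K_S=\{0\}$ and there is nothing to prove. Otherwise let $D$ be the distance function of $\A_S$ on the ground set $G\setminus\{0\}$.

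Suppose that $D(X)\leq t$. Then there are $Y\subset G\setminus\{0\}$ with $|Y|\leq t$ and $f\in K_S(X\cup Y\cup\{0\})$ with $f(0)\neq0$. For each $y\in Y$, choose a coordinate $j(y)$ with $y_{j(y)}\neq0$, and put
\[
g(x)=\prod_{y\in Y}\big(\chi(x_{j(y)})-\chi(y_{j(y)})\big).
\]
This polynomial has degree at most $t$, vanishes on $Y$, and is nonzero at $0$. By \eqref{mult}, the function $fg$ shows that $X\in\A_{S_t}$. Thus $D>t$ outside $\A_{S_t}$.

Set $q=p+\epsilon/2$. By \eqref{area} and monotonicity,
\[
p+\epsilon\leq\int_0^1(1-\alpha_{S_t})\leq q+(1-q)\big(1-\alpha_{S_t}(q)\big).
\]
It follows that
\[
\E\lambda^{D(X_q\setminus\{0\})}\geq\lambda^t\big(1-\alpha_{S_t}(q)\big)\geq\frac{\epsilon\lambda^t}{2(1-p)}.
\]
Also $\log\lambda=\int_p^q\frac{dr}{r(1-r)}\geq2\epsilon$. Lemma \ref{distance} and \eqref{support} now give
\[
\prob(\nu_S(X_p)>0)\leq np\,\alpha_S(p)\leq\frac{2np(1-p)}{\epsilon}e^{-2\epsilon t}.
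\]
The theorem follows from $p(1-p)\leq1/4$ and lemma \ref{parity}.
\end{proof}

\begin{proof}[Proof of lemma \ref{rich}]
Put $E=\supp f$, $b=\lfloor\delta N/2\rfloor$, $B=\{k:\|k\|\leq b\}$ and $\beta=(\delta/2)^h$, so that $|B|\geq\beta n$. The functions $f\chi(\ip m\cdot)$ with $m\in B$ lie in $K_B(E)$. By \eqref{span}, $\nu_B(E)\geq\beta|E|$.

Let $a$ be a unit modulo $N$. The automorphism $\chi(1)\mapsto\chi(a)$ of the cyclotomic field maps the Fourier submatrix indexed by $B\times E$ to the one indexed by $B\times aE$. It preserves rank, so
\begin{equation}\label{galois}
\nu_B(aE)\geq\beta|E|\quad\text{for every unit }a.
\end{equation}

We next show that well separated sets have $\nu_B=0$. The normalized Fej\'er kernel
\[
\Phi(x)=\prod_{j=1}^h\left(\frac{\sin(\pi(b+1)x_j/N)}{(b+1)\sin(\pi x_j/N)}\right)^2
\]
has spectrum in $B$ and $\Phi(0)=1$. For $|x_j|\leq N/2$ it satisfies
\[
0\leq\Phi(x)\leq\prod_j\min\big(1,(\delta x_j)^{-2}\big).
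\]
The right side is summable over $\Z^h$. Hence there is an integer $R$, independent of $N$, with $\sum_{\|x\|>R}\Phi(x)\leq1/2$. Let $Z$ have pairwise distances greater than $R$, and let $g\in K_B(Z)$. Then $g*\Phi=0$. Evaluating this at a maximum point of $|g|$ gives $\max|g|\leq\frac12\max|g|$, so $g=0$.

Consequently $\nu_B(aE)$ is at most the number of points of $aE$ that have another point of $aE$ within distance $R$. Applying \eqref{galois} to $a^{-1}$, we obtain, for every unit $a$,
\begin{equation}\label{pairs}
\beta|E|\leq\sum_{0<\|z\|\leq R}|E\cap(E+az)| .
\end{equation}

Suppose that every line of height at most $R$ contains fewer than $\gamma N$ points of $E$. Write $z=sv$, where $v$ has coprime entries and $1\leq s\leq R$. Identify a line of direction $v$ with $\Z_N$, and let $H$ be its intersection with $E$. Then
\[
|H\cap(H+as)|=\frac1N\sum_{j\in\Z_N}|\hat 1_H(j)|^2\chi(asj).
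\]
If $sj$ has order $r$ in $\Z_N$, the average of $\chi(asj)$ over the units $a$ is the average of the primitive $r$-th roots of unity. It equals $\mu(r)/\varphi(r)$, with $\mu$ and $\varphi$ the M\"obius and Euler functions.

Fix an integer $Q$ and put $\varphi_Q=\min_{r>Q}\varphi(r)$. At most $(QR)^2$ elements $j$ have order at most $QR$, and all other $j$ have $r>Q$. By the bound $|\hat1_H|\leq|H|$ and Parseval's identity, the average of $|H\cap(H+as)|$ is at most
\[
\frac{(QR)^2|H|^2}{N}+\frac{|H|}{\varphi_Q}\leq\Big((QR)^2\gamma+\frac1{\varphi_Q}\Big)|H|.
\]
Sum over the lines of direction $v$, and then over $z$. Inequality \eqref{pairs} becomes
\[
\beta\leq(2R+1)^h\big((QR)^2\gamma+1/\varphi_Q\big).
\]
Since $\varphi_Q\to\infty$, this is false if $Q$ is chosen large and then $\gamma$ small.
\end{proof}

For the next two proofs, $\Omega$ is as in section \ref{convex}. Fix $\delta>0$ with $[-2\delta,2\delta]^h\subset\Omega$. By convexity, for $0\leq s\leq T$,
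\begin{equation}\label{shrink}
(T-s)\Omega+[-2\delta s,2\delta s]^h\subset T\Omega .
\end{equation}
Thus multiplication by a polynomial of degree at most $2\delta s$ maps $K_{S[T]}$ into $K_{S[T-s]}$. Take $R$ and $\gamma$ from lemma \ref{rich}, and enlarge $R$ so that all critical directions have height at most $R$.

We need three facts about a line $L=\{y+tv\}$ of height at most $R$. Let $\mathbf e_j$ be the coordinate vectors, and for each direction $v$ fix $\tau\in\Z^h$ with $\ip\tau v=1$.

\emph{(L1) If $x\notin L$, some polynomial of degree at most $R$ vanishes on $L$ but not at $x$.} Put $z=x-y$. If $v_iz_j\equiv v_jz_i$ for all $i,j$, multiplying by $\tau_i$ and summing gives $z\equiv\ip\tau zv$, which is impossible. So some $m=v_i\mathbf e_j-v_j\mathbf e_i$ has $\ip mz\not\equiv0$. The polynomial $\chi(\ip m\cdot)-\chi(\ip my)$ works.

\emph{(L2) Any other line $L'$ of height at most $R$ meets $L$ in at most $2R^2$ points.} Parallel lines are disjoint. If $L'$ has direction $v'\neq\pm v$, some $m=v'_i\mathbf e_j-v'_j\mathbf e_i$ has $0<|\ip mv|\leq2R^2$. The function $\ip m\cdot$ is constant on $L'$ and takes each value at most $|\ip mv|$ times on $L$.

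In particular, consider two events that depend on fair independent bits on $L$ and on $L'$ respectively. Conditioning on the common bits shows that their joint probability is at most $2^{2R^2}$ times the product of their probabilities.

\emph{(L3) The set $\{\ip kv:k\in S[T]\}$ contains every integer $j$ with $|j|\leq w(v)(T-C)/2$, and none with $|j|>w(v)T/2$.} The second claim follows from the definition of $w(v)$. For the first, take $\xi\in(T-C)\Omega$ with $\ip\xi v=j$. Round it to $k_0\in\Z^h$ and put $k=k_0+(j-\ip{k_0}v)\tau$. Then $\ip kv=j$ and $\|k-\xi\|=O(1)$. By \eqref{shrink}, $k\in T\Omega$ if $C$ is large enough.

\begin{proof}[Proof of lemma \ref{local}]
Let $L_1,\ldots,L_r$ be the lines of height at most $R$ that contain at least $\gamma N$ points of $\supp f$. Parallel lines are disjoint, so $r=O(\sqrt N)$.

Start with $f_0=f$. At step $i$, stop if $f_{i-1}$ is supported in $L_i$. Otherwise choose $x\in\supp f_{i-1}\setminus L_i$, and let $f_i$ be the product of $f_{i-1}$ with the polynomial from (L1). Each function obtained is nonzero and supported in $\supp f$. The total degree used is $O(\sqrt N)$, so for large $N$ each lies in $K_{S[(1-2\eta)N]}$. In particular, its transform vanishes for $\|k\|\leq\delta N$.

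If the process never stopped, $f_r$ would vanish on all the $L_i$. No line of height at most $R$ would then contain $\gamma N$ points of its support, contrary to lemma \ref{rich}. So we obtain a nonzero $g\in K_{S[(1-2\eta)N]}$ supported in $L\cap\supp f$, for a single line $L=\{y+tv\}$.

The 1D transform of $t\mapsto g(y+tv)$ vanishes at $\ip kv$ for all $k\in S[(1-2\eta)N]$. By (L3), these values include at least $(1-3\eta)w(v)N$ consecutive integers. By the Vandermonde determinant, a nonzero function on $\Z_N$ whose transform vanishes at $J$ consecutive integers has more than $J$ nonzero values.
\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
\emph{Step 1: the contribution of the critical lines.} We use \cite[Theorem II.5]{Mao} in the following form: a cyclic sign sequence is realized by a real trigonometric polynomial of degree at most $d$ if and only if it has at most $2d$ jumps.

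The restrictions to a line of the real functions with spectrum in $S$ are the real trigonometric polynomials with frequencies $\ip kv$, $k\in S$. Hence (L3) proves the last sentence of the theorem.

The number of jumps of $u_0$ along a line differs by at most one from a binomial variable with parameters $N-1$ and $1/2$. Since $1/2<w<1$, the terms of the binomial tail beyond $wN+O(1)$ decrease geometrically. Stirling's formula gives, for every critical line,
\[
\prob(L\text{ is bad})\asymp N^{-1/2}e^{-I(w)N}.
\]
The sum $\Sigma$ of these probabilities therefore satisfies
\begin{equation}\label{sigma}
\Sigma\asymp N^{h-3/2}e^{-I(w)N}.
\end{equation}
Let $\mathcal B$ be the event that some critical line is bad. By (L2) and Bonferroni's inequality,
\begin{equation}\label{lower}
\Pf(S)\geq\prob(\mathcal B)\geq\Sigma-O(\Sigma^2).
\end{equation}

\emph{Step 2: two exceptional events.} Let $w'>w$ be the smallest width in a noncritical direction. Fix $0<\eta<1/4$ so small that
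\begin{gather*}
(1-\eta)^h|\Omega|>\tfrac12,\qquad(1-3\eta)w>\tfrac12,\\
(1-3\eta)w'>w,\qquad2I((1-3\eta)w)>I(w).
\end{gather*}
Write $X=X_{1/2}$ and $S'=S[(1-\eta)N]$.

Let $\mathcal E_1$ be the event that some $f\in K_S(X)$ has $|\supp f|>N^{3/2}$. For such an $f$, the functions $f\chi(\ip m\cdot)$ with $\|m\|\leq2\delta\eta N$ lie in $K_{S'}(X)$, by \eqref{shrink}. Thus \eqref{span} gives
\[
\nu_{S'}(X)\geq J,\qquad J:=(2\delta\eta)^hN^{3/2}.
\]
Fix $q$ with $\frac12<q<(1-\eta)^h|\Omega|$. By \eqref{independent}, applied to $(1-\eta)\Omega$, we have $\nu_{S'}(X_q)=0$ with probability at least $1/2$ for large $N$. Adding one point raises $\nu_{S'}$ by at most one. So a set with $\nu_{S'}=0$ is at distance at least $J$ from the increasing family $\{Y:\nu_{S'}(Y)\geq J\}$. If this family is empty, $\mathcal E_1$ cannot occur. Otherwise lemma \ref{distance} applies, and in both cases
\begin{equation}\label{E1}
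\prob(\mathcal E_1)\leq2\Big(\frac{1-q}{q}\Big)^J\leq2e^{-cN^{3/2}}.
\end{equation}

Call a line of height at most $R$ and direction $v$ \emph{heavy} if it contains at least $(1-3\eta)w(v)N$ points of $X$. Let $\mathcal E_2$ be the event that some noncritical line is heavy, or that two distinct critical lines are heavy.

Put $I(x)=+\infty$ for $x>1$. By Chernoff's bound, a given noncritical line is heavy with probability at most $e^{-NI((1-3\eta)w')}$. By the same bound and (L2), two given critical lines are both heavy with probability $O(e^{-2NI((1-3\eta)w)})$. There are $O(N^{h-1})$ lines of height at most $R$, so the choice of $\eta$ gives
\begin{equation}\label{E2}
\prob(\mathcal E_2)=O\big(e^{-(I(w)+c)N}\big).
\end{equation}

\emph{Step 3: outside these events the kernel lies on one line.} Suppose that neither $\mathcal E_1$ nor $\mathcal E_2$ occurs, and that $\nu_S(X)>0$. Lemma \ref{local}, applied to a nonzero element of $K_S(X)$, gives a heavy line $L$. This line is critical, and it is the only heavy line.

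We claim that every $f\in K_S(X)$ is supported in $L$. If not, (L1) gives a polynomial $g$ of degree at most $R$ such that $fg$ is nonzero and vanishes on $L$. For large $N$ we have $fg\in K_{S'}(X)$, and its support has at most $N^{3/2}$ points. Lemma \ref{local} then gives a heavy line that meets $\supp(fg)$. It differs from $L$, a contradiction. Hence $\nu_S(X)=\nu_S(X\cap L)$.

\emph{Step 4: conclusion.} Apply lemma \ref{parity} to $G$, then step 3, and then lemma \ref{parity} to each critical line. We obtain
\begin{align*}
\Pf(S)&=2\prob(\nu_S(X)\text{ is odd})\\
&\leq\sum_{L\text{ critical}}2\prob(\nu_S(X\cap L)\text{ is odd})\\
&\qquad+2\prob(\mathcal E_1\cup\mathcal E_2)\\
&=\Sigma+O\big(e^{-(I(w)+c)N}\big),
\end{align*}
where the last line uses \eqref{E1} and \eqref{E2}. Together with \eqref{sigma} and \eqref{lower}, this shows that $\Pf(S)$ and $\prob(\mathcal B)$ both equal $(1+O(e^{-cN}))\Sigma$. This proves the first two statements. The third follows because $\mathcal B$ implies failure.
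\end{proof}

\begin{proof}[Proof of theorem \ref{arbitrary}]
The orthogonal projection onto $K_S$ has all diagonal entries equal to $M/n$. The projection onto the subspace $K_S(X)$ has diagonal entries at most $M/n$, and they vanish outside $U_S(X)$. Taking its trace gives
\[
\nu_S(X)\leq\frac Mn|U_S(X)|.
\]
Put $F(q)=\E\nu_S(X_q)$. By \eqref{area} and \eqref{support}, $F(q)\leq\frac MnqF'(q)$. Thus $F(q)q^{-n/M}$ is nondecreasing on $(0,1]$. Since $F(1)=M$, we get $F(1/2)\leq M2^{-n/M}$. Lemma \ref{parity} gives $\Pf(S)\leq2F(1/2)$, which is the first claim.

Now let $\ell=n/M$ be an even divisor of $N$, and omit the frequencies with $k_1\equiv\ell/2\pmod\ell$. The omitted set is symmetric, has $M$ elements, and does not contain $0$. The space $K_S$ consists exactly of the functions with
\[
f\big(x+(N/\ell)\mathbf e_1\big)=-f(x)\quad\text{for all }x .
\]
This translation has $M$ orbits, each of length $\ell$.

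If $u\neq u_0$ solves $(P_1)$, then $u-u_0$ is nonzero and alternates in sign on some orbit. The box constraint forces $u_0$ to alternate between $0$ and $1$ there. Conversely, if $u_0$ alternates on an orbit, exchanging its zeros and ones on that orbit gives a second solution, which is even binary. Each orbit is alternating with probability $2^{1-\ell}$, independently of the others. This gives the stated formula.
\end{proof}

\end{document}
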